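\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ibar}{\bar I}

\begin{document}
\title{Selfish Response to Public Epidemic Bulletins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theodorakopoulos, Le Boudec and Baras studied users who protect themselves when they learn that the infection level exceeds a threshold, and who drop the protection otherwise. Their users learn at independent times, and faster learning never lowers the equilibrium infection. We ask what happens when all users learn at the same time, from a public bulletin.

We work in the large population limit, and we assume that the reproduction number $R$ at the threshold exceeds $1$. Let the bulletins be periodic, and frequent enough that an outbreak starting at the threshold does not peak before the next one. We prove that the long-run infection level is then a continuous function of the bulletin rate, with a strictly positive derivative outside a closed set of Hausdorff dimension zero. Yet it approaches its limit at high rates from \emph{above} if and only if $R>2$. In that case faster learning is harmful at the margin almost everywhere, and beneficial overall. The overall benefit for $R>2$ persists under frequent Poisson bulletins, where each user, taken alone, is updated exactly as in the original model.
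\end{abstract}

\section{Introduction}

People who decide for themselves whether to pay for protection need to know how widespread an infection is. It is tempting to think that the more often they are told, the better. Theodorakopoulos, Le Boudec and Baras \cite{source} showed otherwise. In their model a strictly rational user is protected if the last infection level he saw was above a threshold $I^*$, or if he has been disinfected since his last update. Raising the update rate $\gamma$ raises the equilibrium infection until it reaches $I^*$, where it stays. The cause is that disinfected users find out sooner that they can do without protection.

Each user in \cite{source} has a private clock. However, the sources of information that motivate the model, security advisories and health reports, reach everybody at once, and they often appear on a schedule. Does faster learning still increase the infection when the users learn together?

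The answer depends on the size of the increase. Let $\Ibar(\gamma)$ be the long-run infection level under periodic bulletins of rate $\gamma$, and let $R>1$ be the reproduction number at the threshold when nobody is protected. We consider all rates above an explicit value $\gamma_0$, the reciprocal of the time in which an outbreak starting at the threshold reaches its peak.

On the one hand, the law of \cite{source} holds locally. The function $\Ibar$ is continuous (Theorem~\ref{thm:exist}), and $d\Ibar/d\gamma>0$ outside a closed set of Hausdorff dimension zero (Theorem~\ref{thm:local}). On the other hand, the law can fail globally. As $\gamma\to\infty$, the level tends to $I^*$, from above if $R>2$ and from below if $R\leq2$. For low thresholds, and apart from one sequence of basic reproduction numbers, a higher rate can reduce the infection by an arbitrarily large factor (Theorem~\ref{thm:global}). All of the decrease takes place on the set of dimension zero. Simultaneity alone is enough for a reversal: when $R>2$, the level also tends to $I^*$ from above if the users share one Poisson clock (Theorem~\ref{thm:poisson}).

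Later work has coupled epidemics with imitation dynamics \cite{satapathi,frieswijk}, and has found oscillations caused by spreading awareness \cite{just} or by hysteresis in the thresholds \cite{rachinskii}. Pulsed awareness campaigns are studied in \cite{steinegger}, and independent non-Poisson revision clocks in \cite{kara}. Simultaneous decisions are known to change the outcome of evolutionary games \cite{huberman} and of load balancing with a periodically refreshed bulletin board \cite{mitzenmacher}. To our knowledge, the dependence of the infection in \cite{source} on the rate of simultaneous updates has not been studied.

Periodic bulletins lead to a circle map with a gap. The symbolic dynamics of such maps is classical \cite{keener,survey}, and we reprove the little that we need. Exceptional parameter sets of dimension zero are known for affine contractions \cite{laurent} and for families that are monotone in the parameter \cite{veerman,levi}. We use a covering argument of the same kind, with analyticity in place of monotonicity. The closest phenomenon that we know of is in \cite{granados}, where the firing rate of a driven neuron is a devil's staircase with sloping steps. There, the rate on a step is a constant divided by the period. Here the level on a step has no such formula, and the main work is to find the sign of its slope for every pattern of decisions and the full nonlinear dynamics (Lemmas~\ref{lem:ineq} and~\ref{lem:pattern}).

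Section~\ref{sec:model} sets up the model. We treat periodic bulletins in Section~\ref{sec:periodic} and Poisson bulletins in Section~\ref{sec:poisson}.

\section{Model for Epidemic Propagation and Public Bulletins}\label{sec:model}

\subsection{Private Updates}
We recall the strictly rational scenario of \cite{source}. The fractions of Susceptible, Infected and Protected users are $S$, $I$ and $P=1-S-I$. Infections occur at rate $\beta SI$, and each Infected user becomes Protected at rate $\delta$. Each user learns $I$ at the times of his own Poisson process of rate $\gamma$. If he is not Infected, he then chooses to be Protected when $I>I^*$ and Susceptible when $I<I^*$. Throughout the paper we assume that $I(0)>0$, $I^*>0$ and
\begin{equation}
R\equiv\frac{\beta(1-I^*)}{\delta}>1.
\end{equation}
The endemic equilibrium found in \cite{source} has the infection level
\begin{equation}\label{eq:private}
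\min\left\{\frac{1-\delta/\beta}{1+\delta/\gamma},\,I^*\right\},
\end{equation}
which is non-decreasing in $\gamma$ and equal to $I^*$ for large $\gamma$.

\subsection{Public Updates}
We keep the epidemic and the decision rule, and we update all users together. We work directly with the large population dynamics. Between bulletins,
\begin{equation}\label{eq:sir}
S'=-\beta SI,\qquad I'=\beta SI-\delta I.
\end{equation}
At a bulletin $I$ does not change, while $S$ jumps to $1-I$ if $I<I^*$ and to $0$ if $I>I^*$. If $I=I^*$, either of these two jumps is allowed. We are interested in
\begin{equation}\label{eq:level}
\Ibar=\lim_{t\to\infty}\frac1t\int_0^tI(s)\,ds.
\end{equation}
The solution of \eqref{eq:sir} that starts at $(1-I^*,I^*)$ reaches its peak, where $S=\delta/\beta$, at the time
\begin{equation}
\frac1{\gamma_0}\equiv\int_{\delta/\beta}^{1-I^*}\frac{dS}{S\left(\beta(1-S)+\delta\ln\frac{S}{1-I^*}\right)}.
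\end{equation}
Note that $\gamma_0\to0$ as $I^*\to0$.

Theorems are stated in the original units. Elsewhere we measure time in units of $1/\beta$, and we write
\[
\sigma=\delta/\beta,\qquad T=\beta/\gamma,\qquad T_0=\beta/\gamma_0,\qquad \nu=1-I^*,\qquad y^*=\ln I^*.
\]
Then $R=\nu/\sigma$, and \eqref{eq:sir} reads $S'=-SI$, $I'=(S-\sigma)I$.

\section{The Bulletins are Periodic}\label{sec:periodic}

In this section the bulletins appear at the multiples of $T$, where $0<T<T_0$.

\subsection{A Single Period}
We call a period \emph{open} if it starts with $S=1-I$, and \emph{closed} if it starts with $S=0$. Let $x=e^y$ be the infection level at its start, and let $S_0=1-x$. For an open period, the mean non-susceptible fraction and the mean incidence are
\begin{equation}
A(y,T)=\frac1T\int_0^T(1-S)\,dt,\qquad B(y,T)=\frac1T\int_0^TSI\,dt.
\end{equation}
Both are real analytic. A closed period takes $y$ to $y-\sigma T$, and an open one takes it to
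\begin{equation}\label{eq:f}
f(y,T)=y+T\bigl(1-\sigma-A(y,T)\bigr).
\end{equation}
Subscripts $y$ and $T$ denote partial derivatives. We put $m=TA_y$, so that $f_y=1-m$. Along an open period we define
\[
j=SI,\qquad Z(t)=1+\sigma\int_0^t\frac{x}{I(s)}\,ds,\qquad u=jZ,\qquad M(t)=\int_0^tu\,ds.
\]

\begin{lemma}\label{lem:var}
Along an open period,
\begin{equation}\label{eq:var}
S_y=-\frac{u}{S_0},\qquad (\ln I)_y=1-\frac{M}{S_0},\qquad m=\frac{M(T)}{S_0}.
\end{equation}
If $y\leq y^*$ and $T<T_0$, then $S>\sigma$ and $M<S_0$ on $[0,T]$. In particular, $f(y,T)>y$ and $0<f_y<1$.
\end{lemma}
\begin{IEEEproof}
Since $Z''=-(S-\sigma)Z'$, the two sides of
\begin{equation}\label{eq:key}
Z'+(S-\sigma)Z=S_0-M
\end{equation}
have the same derivative $-u$. They agree at $t=0$, so \eqref{eq:key} holds, and $(IZ)'=I(S_0-M)$. Therefore $\xi_1=-IZ/S_0$ and $\xi_2=1-M/S_0$ satisfy
\[
\xi_1'=-I\xi_2,\qquad \xi_2'=S\xi_1,\qquad \xi_1(0)=-x/S_0,\qquad \xi_2(0)=1.
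\]
These are the variational equations for $(\ln S)_y$ and $(\ln I)_y$, which proves \eqref{eq:var}. As $S_y<0$, the definition of $T_0$ gives $S>\sigma$. Then \eqref{eq:key} gives $M<S_0$.
\end{IEEEproof}

The effect of the bulletin rate will be controlled by the two functions
\begin{equation}
h=\frac{B_y}{A_y},\qquad \psi=y+\frac{TA_T}{A_y}.
\end{equation}

\begin{lemma}\label{lem:ineq}
If $y\leq y^*$ and $T<T_0$, then (a) $B_T<hA_T$, (b) $h_y<0$, and (c) $\psi_y>0$.
\end{lemma}
\begin{IEEEproof}
Integrals without limits are over $[0,T]$. On this interval $I$ increases, so $Z$ is increasing and concave, and $Z(t)/t$ decreases. Since $S'=-j$, we also have
\begin{equation}\label{eq:Mbound}
M\leq Z\,(S_0-S).
\end{equation}
Put $V=\int(S-S(T))\,dt=\int tj\,dt>0$. Direct differentiation and \eqref{eq:var} give
\[
T^2A_T=V,\qquad T^2B_T=\int tj'\,dt,\qquad h=\frac{u(T)-u(0)}{M(T)},\qquad \psi=y+\frac Vm.
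\]

(a) The functions $j'/j=S-\sigma-I$ and $Z/t$ both decrease, so their covariance under the weight $tj\,dt$ is non-negative. Together with $u'>Zj'$, this gives
\[
h>\frac{\int Zj'\,dt}{\int Zj\,dt}\geq\frac{\int tj'\,dt}{\int tj\,dt}=\frac{B_T}{A_T}.
\]

(b) We first show that $g=(\ln u)_y$ strictly decreases with $t$. From $Z'=\sigma x/I$ and \eqref{eq:var},
\begin{equation}\label{eq:Zy}
S_0Z'_y=Z'M,\qquad S_0Z_y=\int_0^tZ'M\,ds\geq0.
\end{equation}
Differentiating $u'/u=S-\sigma-I+Z'/Z$ with respect to $y$, we obtain
\[
g'\leq-I_y+\frac1{S_0}\left(\frac{Z'M}{Z}-u\right).
\]
Because $I$ increases, $S_0-S=I-x+\sigma\int_0^tI\,ds\leq I(1+\sigma t)$ and $IZ\geq x(1+\sigma t)$. So, by \eqref{eq:Mbound},
\[
Z'M/Z\leq\sigma x(1+\sigma t)\leq\sigma IZ\leq u.
\]
Hence $g'\leq-I_y<0$. The mean $\bar g=\int ug\,dt/M(T)$ thus lies strictly between $g(T)$ and $g(0)$, and
\[
M(T)\,h_y=u(T)\bigl(g(T)-\bar g\bigr)-u(0)\bigl(g(0)-\bar g\bigr)<0.
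\]

(c) Since $V_y=-m+Tu(T)/S_0$, we have
\[
M(T)^2\,\psi_y=Tu(T)M(T)-VS_0^2m_y.
\]
From $Z(t)\geq tZ(T)/T$ we get $TM(T)\geq VZ(T)$. It is therefore enough to prove that $Q(T)>0$, where
\[
Q(t)=uZ-S_0^2\,(M/S_0)_y.
\]
By \eqref{eq:key} and \eqref{eq:var},
\begin{align*}
(uZ)'&=u\,(S_0-M-IZ+Z'),\\
S_0^2\,(u/S_0)_y&=u\,(S_0-M-IZ+S_0Z_y/Z+x).
\end{align*}
Subtracting and using \eqref{eq:Zy}, we find $Q'=uZ'-xu-j\int_0^tZ'M\,ds$. We integrate from $Q(0)=xS_0$ and exchange the order of integration:
\begin{equation}\label{eq:Q}
Q(T)=x\bigl(S_0-M(T)\bigr)+\int Z'\bigl[u-M\,(S-S(T))\bigr]dt.
\end{equation}
The first term is positive. For the second, $I-x=\int_S^{S_0}(1-\sigma/s)\,ds$ implies $SI\geq(S_0-S)(S-\sigma)$. By \eqref{eq:Mbound} and $S(T)>\sigma$,
\[
M\,(S-S(T))\leq Z\,(S_0-S)(S-\sigma)\leq u.
\]
So the integrand in \eqref{eq:Q} is non-negative.
\end{IEEEproof}

\subsection{Existence of the Long-Run Level}
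An \emph{orbit} is a sequence $(y_k,w_k)$ such that, for each $k$, either
\[
w_k=1,\quad y_k\leq y^*,\quad y_{k+1}=f(y_k,T),\qquad\text{or}\qquad w_k=0,\quad y_k\geq y^*,\quad y_{k+1}=y_k-\sigma T.
\]
By Lemma~\ref{lem:var}, $f$ is increasing and $f(y,T)-y\geq f(y^*,T)-y^*>0$ for $y\leq y^*$. So every orbit enters the interval $J=[y^*-\sigma T,f(y^*,T)]$ and stays there. An orbit is \emph{complete} if it is indexed by $\mathbb Z$ and lies in $J$. Its \emph{past} is $(w_k)_{k<0}$. The complete orbits form a compact set.

The length of $J$ is at most $T$, so a complete orbit has at most $1/\sigma$ closed periods in a row. Closed periods preserve distances, and open ones contract them uniformly. Consequently, the past of a complete orbit determines $y_0$.

\begin{theorem}\label{thm:exist}
For periodic bulletins with $\gamma>\gamma_0$, the level $\Ibar$ and the long-run fraction $\omega$ of open periods exist. They do not depend on the initial state or on the resolution of ties, and they are continuous in $\gamma$.
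\end{theorem}
\begin{IEEEproof}
We show that there is only one stationary law on complete orbits.

There is no word $v$ such that both $1v1$ and $0v0$ occur as blocks of letters $w_k$, even in different complete orbits. Indeed, after the first letter the two orbits would be at points
\[
y\geq f(y^*-\sigma T,T)>f(y^*,T)-\sigma T\geq\tilde y.
\]
The increasing maps prescribed by $v$ preserve this strict order, whereas the last letters require the opposite weak order. By \cite[Prop.~2.1.3]{lothaire}, in a set of binary words that is closed under taking subblocks and contains no such pair, the numbers of ones in any two words of equal length differ by at most one.

Take a stationary law, let $\omega=\E w_0$, and define $N_0=0$, $N_{k+1}-N_k=w_k$. The number of ones in a block of length $n$ takes at most two consecutive values, and its mean is $n\omega$. Hence $\omega$ is the same for all stationary laws, and almost surely $|N_k-N_i-(k-i)\omega|<1$ for all $i,k$. So $\theta=\sup_k(N_k-k\omega)$ satisfies
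\[
N_k\leq k\omega+\theta\leq N_k+1,
\]
and the shift adds $\omega$ to $\theta$ modulo $1$. If $\omega$ is irrational, $\theta$ is therefore uniform on $[0,1]$. If $\omega=p/q$ in lowest terms, the supremum is attained, the second inequality is strict, and $\theta$ is uniform on $\{0,1/q,\dots,(q-1)/q\}$. In both cases, almost surely,
\begin{equation}\label{eq:mech}
w_k=\lfloor(k+1)\omega+\theta\rfloor-\lfloor k\omega+\theta\rfloor.
\end{equation}
Since the letters determine the $y_k$, the stationary law is unique. We write $\E$ for its expectation.

Every limit point of the empirical laws of a forward orbit is stationary and extends to complete orbits. So averages of continuous functions along any orbit converge to their expectations. Averaging $I'=SI-\sigma I$ and $(\ln I)'=S-\sigma$, we see that $\Ibar$ exists and that
\begin{equation}\label{eq:balance}
\sigma\Ibar=\E[wB],\qquad \sigma=\E[w(1-A)].
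\end{equation}
In particular $\sigma<\omega<1$. Finally, if $T_n\to T$, every limit point of the stationary laws for $T_n$ is stationary for $T$. Uniqueness then gives continuity.
\end{IEEEproof}

By \eqref{eq:mech}, when $\omega=p/q$ the stationary law is carried by a single orbit of period $q$, whose pattern of open and closed periods depends only on $p/q$.

\subsection{A Fixed Pattern of Decisions}
We now show that the law of \cite{source} holds as long as the users keep making the same sequence of decisions. A dot denotes the total derivative with respect to $T$.

\begin{lemma}\label{lem:pattern}
Suppose that, for $T$ in an open subinterval of $(0,T_0)$, there is a periodic orbit with a fixed pattern whose points are differentiable in $T$. Then $d\Ibar/dT<0$ on that interval.
\end{lemma}
\begin{IEEEproof}
In this proof $k$ runs cyclically over the open periods only. If $n_k$ closed periods follow the $k$th open one, then
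\[
(y_{k+1}-y_k)/T=1-\sigma-n_k\sigma-A_k,
\]
where $A_k=A(y_k,T)$, and similarly for the other functions. Put $z_k=y_k-T\dot y_k$. Differentiation gives
\begin{equation}\label{eq:z}
z_{k+1}-z_k=T^2\dot A_k=m_k(\psi_k-z_k).
\end{equation}
As $0<m_k<1$, the point $z_{k+1}$ lies between $z_k$ and $\psi_k$.

By parts (b) and (c) of Lemma~\ref{lem:ineq}, there is a continuous non-increasing function $H$ on $\mathbb R$ with $H(\psi_k)=h_k$ for all $k$. Whether $\psi_k$ lies to the right or to the left of $z_k$, it follows that
\[
h_k(z_{k+1}-z_k)\leq\int_{z_k}^{z_{k+1}}H(z)\,dz.
\]
The right-hand sides add up to zero around the cycle, so $\sum_kh_k\dot A_k\leq0$ by \eqref{eq:z}. If the orbit has period $q$, then \eqref{eq:balance} and part (a) of Lemma~\ref{lem:ineq} give
\[
q\sigma\frac{d\Ibar}{dT}=\sum_k\dot B_k=\sum_kh_k\dot A_k+\sum_k(B_T-hA_T)(y_k,T)<0.
\]
\end{IEEEproof}

\subsection{High Rates and Low Thresholds}
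Large changes of the rate can have the opposite effect. The constants turn out to depend on whether the reproduction numbers are rational. For irrational $R$, let $c(R)=R-2$. For $R=q/p$ in lowest terms, let
\[
c(R)=\frac{2}{p\ln\frac{q-p+1}{q-p-1}}-1,
\]
which is read as $-1$ when $q-p=1$.

\begin{theorem}\label{thm:global}
Let the bulletins be periodic.

(a) For fixed $\beta,\delta,I^*$ with $R>1$, as $\gamma\to\infty$,
\begin{equation}\label{eq:fast}
\Ibar=I^*\left(1+c(R)\frac{\delta}{2\gamma}\right)+o(1/\gamma).
\end{equation}
The constant $c(R)$ is positive if $R>2$ and negative if $R\leq2$.

(b) For fixed $\beta>\delta$ and $\gamma>0$,
\begin{equation}\label{eq:low}
\lim_{I^*\to0}\frac{\Ibar}{I^*}=\frac{\gamma^2\bigl(e^{(\beta-\delta)/\gamma}-1\bigr)\bigl(1-e^{-\delta/\gamma}\bigr)}{(\beta-\delta)\,\delta}\left(\frac{\zeta}{\sinh\zeta}\right)^2.
\end{equation}
Here $\zeta=\beta/(2q\gamma)$ if $\beta/\delta=q/p$ in lowest terms, and the last factor is $1$ if $\beta/\delta$ is irrational.
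\end{theorem}

In both limits, the variable $Y=(y-y^*)/T$ moves almost as under a rigid rotation. The next lemma adapts to our discontinuous map the known formulas for the derivative of a rotation number at an irrational rotation \cite{herman} and at a rational one \cite{parkhe,glendinning}.

\begin{lemma}\label{lem:avg}
Fix $\Lambda>\sigma$ and a Lipschitz function $\varphi$. Suppose that along a family of parameters $(T,I^*)$ with $T<T_0$,
\[
1-A=\Lambda-\varepsilon\varphi(Y)+o(\varepsilon),\qquad \varepsilon\downarrow0,
\]
uniformly in $Y\in[-\sigma,0]$. If $\sigma/\Lambda$ is irrational, then $\E[w\varphi(Y)]\to\Lambda^{-1}\int_{-\sigma}^0\varphi(Y)\,dY$. If $\sigma/\Lambda=p/q$ in lowest terms, put $\ell=\Lambda/q$ and $\bar\varphi(s)=q^{-1}\sum_{i=1}^p\varphi(s-i\ell)$, and assume that $\bar\varphi>0$ on $(0,\ell]$. Then
\[
\E[w\varphi(Y)]\to\ell\Big/\int_0^\ell\frac{ds}{\bar\varphi(s)},
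\]
which is read as $0$ when $\bar\varphi(0)=0$.
\end{lemma}
\begin{IEEEproof}
The orbits in $J$ satisfy $-\sigma\leq Y_k\leq\Lambda-\sigma+O(\varepsilon)$ and
\[
Y_{k+1}=Y_k-\sigma+w_k\Lambda-\varepsilon w_k\bigl(\varphi(Y_k)+o(1)\bigr).
\]
We call $\varepsilon w_k(\varphi(Y_k)+o(1))$ the correction. Every limit law of $Y$ modulo $\Lambda$ is invariant under the rotation by $-\sigma$. In the irrational case it is therefore uniform, and the claim follows.

In the rational case, a closed period subtracts $p\ell$ and an open one adds $(q-p)\ell+O(\varepsilon)$. Let $|Y_k|\leq3\ell/4$. For $0\leq i\leq q$ we have $Y_{k+i}=Y_k+n_i\ell+O(\varepsilon)$, with integers $n_i\equiv-ip\pmod q$. For $0<i<q$ the integer $n_i$ is non-zero, so its sign determines $w_{k+i}$. Now $n_1=-p+qw_k$, and by induction $-p<n_i<q-p$ for $2\leq i\leq q$. Hence $n_2,\dots,n_q$ run through all the integers in $(-p,q-p)$, and $n_q=0$. Adding the corrections of the open periods, we get
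\begin{equation}\label{eq:drift}
Y_{k+q}=Y_k-q\varepsilon\,\bar\varphi(Y_k+w_k\ell)+o(\varepsilon).
\end{equation}

By the proof of Theorem~\ref{thm:exist}, we may compute $\E$ along the orbit that starts at $Y=\ell/2$. Suppose that $\bar\varphi(0)>0$. By \eqref{eq:drift}, the orbit observed every $q$ periods descends from $\ell/2+O(\varepsilon)$ to $-\ell/2+O(\varepsilon)$ in $(1+o(1))\varepsilon^{-1}\int_0^\ell ds/\bar\varphi(s)$ periods. Fewer than $q$ periods later, when $n_i=1$, it is back at $\ell/2+O(\varepsilon)$, and a new descent begins. The corrections in each such cycle add up to $\ell+O(\varepsilon)$, which gives the claim.

If $\bar\varphi(0)=0$, the integral diverges, so $\varepsilon$ times the least duration of a cycle tends to infinity. If a cycle never ends, the observed orbit stays in $[-\ell/2,\ell/2+O(\varepsilon)]$ and the sum of the corrections stays bounded. In either case the limit is $0$.
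\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
(a) Taylor expansion in $T$ gives
\begin{align*}
A&=x+\tfrac T2x(1-x)+O(T^2),\\
B&=x(1-x)\left(1+\tfrac T2(1-2x-\sigma)\right)+O(T^2)=A(1-A)-\tfrac{\sigma T}2x(1-x)+O(T^2).
\end{align*}
With $x=I^*e^{TY}$ and $\varphi(Y)=Y+\nu/2$, these become
\[
1-A=\nu-TI^*\varphi+O(T^2),\qquad B=I^*(1-A)+TI^*\nu\,(\varphi-\sigma/2)+O(T^2).
\]
We apply Lemma~\ref{lem:avg} with $\Lambda=\nu$ and $\varepsilon=TI^*$, and we call the limit $\Phi$. For irrational $R$, we get $\Phi=\sigma(\nu-\sigma)/(2\nu)$. For $R=q/p$, we have $\bar\varphi(s)=\frac pq\bigl(s+(q-p-1)\ell/2\bigr)$ and $\ell=\sigma/p$. In both cases $\nu\Phi=\sigma^2(1+c(R))/2$. Then \eqref{eq:balance} gives
\begin{align}
\nu\omega&=\sigma+TI^*\Phi+o(T),\label{eq:omega}\\
\sigma\Ibar&=\sigma I^*+TI^*(\nu\Phi-\sigma^2/2)+o(T),\nonumber
\end{align}
and the second line is \eqref{eq:fast}. For rational $R$, the sign of $c(R)$ follows from the inequalities $n-1<2/\ln\frac{n+1}{n-1}<n$, applied to $n=q-p\geq2$.

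(b) Fix $T$, which is less than $T_0$ for small $I^*$. Linearization at $x=0$ gives $A=ax+O(x^2)$ with a constant $a>0$, and
\[
B=x\,\frac{e^{(1-\sigma)T}-1}{(1-\sigma)T}+O(x^2).
\]
We apply Lemma~\ref{lem:avg} with $\Lambda=1$, $\varepsilon=aI^*$ and $\varphi(Y)=e^{TY}$. For irrational $\sigma$, the limit is $(1-e^{-\sigma T})/T$. For $\sigma=p/q$, this number is the arithmetic mean of $\bar\varphi$ on $[0,1/q]$, and the limit is its harmonic mean. Since $\bar\varphi(s)$ is proportional to $e^{Ts}$, the harmonic mean is $(\zeta/\sinh\zeta)^2$ times the arithmetic one, with $\zeta=T/(2q)$. Substitution in $\sigma\Ibar=\E[wB]$ gives \eqref{eq:low}.
\end{IEEEproof}

\subsection{The Rates at which the Pattern Changes}
Despite Theorem~\ref{thm:global}, Lemma~\ref{lem:pattern} applies at nearly every rate.

\begin{theorem}\label{thm:local}
For periodic bulletins and any $\beta,\delta,I^*$ with $R>1$, there is a relatively closed set $K\subset(\gamma_0,\infty)$ of Hausdorff dimension zero such that, on $(\gamma_0,\infty)\setminus K$, the level $\Ibar$ is real analytic and $d\Ibar/d\gamma>0$.
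\end{theorem}

The set $K$ will consist of the rates near which $\omega$ is not constant. To study it, we fix $T_1\in(0,T_0)$ and continue the orbits analytically in $T$, keeping their letters fixed. By Lemma~\ref{lem:var}, there is a convex complex neighborhood $D$ of $[y^*-\sigma T_1,y^*]$ such that, for complex $T$ near $T_1$, the function $f$ is holomorphic on $D$, with $f_T$ bounded, $|f_y|\leq\lambda<1$, and $f_y>0$ at real points.

\begin{lemma}\label{lem:cont}
There are a complex disk $\Delta$ around $T_1$ and constants $C$ and $\kappa<1$ with the following properties. To the past of each complete orbit with a real parameter $T'\in\Delta$ there corresponds a holomorphic function $\Theta$ on $\Delta$, real on the real axis, with $\Theta(T')=y_0$. If two such pasts have the same last $n$ letters, their functions differ by at most $C\kappa^n$ on $\Delta$. The functions $\Theta_k$ of the successive shifts of an orbit satisfy $\Theta_{k+1}=\Theta_k-\sigma T$ if $w_k=0$, and they satisfy $\Theta_k\in D$ and $\Theta_{k+1}=f(\Theta_k,T)$ if $w_k=1$.
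\end{lemma}
\begin{IEEEproof}
Start at $y_{-n}$ and apply the maps prescribed by $w_{-n},\dots,w_{-1}$, with $T$ in place of $T'$. At each step the distance from the original orbit is multiplied by at most $\lambda^{w_k}$ and then increased by $O(|T-T'|)$. There are at most $1/\sigma$ closed periods in a row, so the distance remains $O(|T-T'|)$, uniformly in $n$ and in the orbit. For small $\Delta$, all the open periods therefore start in a fixed compact subset of $D$. Two such computations with the same $T$ and the same last $n$ letters end within $C\kappa^n$ of each other. So the results converge uniformly as $n\to\infty$, and the limit has the stated properties.
\end{IEEEproof}

For irrational $\alpha\in(0,1)$, let $\pi(\alpha)$ be the past that has $\lfloor(n+1)\alpha\rfloor$ ones among its last $n$ letters, for every $n$.

\begin{lemma}\label{lem:irr}
Let $\alpha$ range over the irrational values of $\omega$ on $\Delta\cap\mathbb R$.

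(a) Whenever $\omega(T)=\alpha$, the past $\pi(\alpha)$ occurs, and its function satisfies $\Theta^\alpha(T)=y^*$.

(b) For real $T\in\Delta$, the value $\Theta^\alpha(T)$ is strictly increasing in $\alpha$.

(c) The function $\Theta^\alpha$ is not identically equal to $y^*$.
\end{lemma}
\begin{IEEEproof}
(a) In \eqref{eq:mech}, let $\theta$ tend to $1-\alpha$ from the right and from the left. By compactness we obtain two complete orbits. Both have the past $\pi(\alpha)$, hence the same $y_0$. One has $w_0=1$ and the other has $w_0=0$, so $y_0=y^*$.

(b) Let $c_i$ be the number of zeros after the $i$th most recent one in $\pi(\alpha)$. Let $v_i$ be the continued value, at the parameter $T$, of the starting point of that open period. With $c_0=0$ and $v_0=\Theta^\alpha(T)$,
\[
v_{i-1}=f(v_i,T)-\sigma T(c_i-c_{i-1}).
\]
Define $\tilde c_i,\tilde v_i$ in the same way for $\tilde\alpha>\alpha$. The numbers $d_i=c_i-\tilde c_i$ are non-negative, not all zero, and $O(i)$. By the mean value theorem,
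\[
\tilde v_{i-1}-v_{i-1}=a_i(\tilde v_i-v_i)+\sigma T(d_i-d_{i-1}),\qquad 0<a_i\leq\lambda.
\]
Iterating and summing by parts, we get
\[
\tilde v_0-v_0=\sigma T\sum_{i\geq1}a_1\cdots a_{i-1}(1-a_i)\,d_i>0.
\]

(c) Suppose that $\Theta^\alpha\equiv y^*$. By (a) and (b), $\alpha$ is the only irrational value of $\omega$ on $\Delta\cap\mathbb R$. By continuity, $\omega\equiv\alpha$ there. So the interior $U$ of $\{\omega=\alpha\}$ is not empty. Let $T_2\in(0,T_0)$ be in the closure of $U$. The function $\Theta^\alpha$ constructed around $T_2$ equals $y^*$ on an interval, hence identically, and the same argument gives $T_2\in U$. Thus $\omega\equiv\alpha$ on $(0,T_0)$. By \eqref{eq:omega}, this forces $\alpha=1/R$ and $\Phi=0$. But then $R$ is irrational, so $\Phi=\sigma(\nu-\sigma)/(2\nu)>0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Let $K$ be the relatively closed set on which $\omega$ is not locally constant. We work with the variable $T$, which does not affect the dimension, and we distinguish three kinds of points $T_1$.

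First, let $T_1\notin K$. By parts (a) and (c) of Lemma~\ref{lem:irr}, $\omega(T_1)$ is rational. Near $T_1$ the stationary orbit is then periodic with a fixed pattern, and its points are the analytic functions $\Theta_k(T)$. So $\Ibar$ is analytic by \eqref{eq:balance}, and Lemma~\ref{lem:pattern} gives $d\Ibar/d\gamma>0$.

Second, let $T_1\in K$ with $\omega(T_1)=p/q$. Near $T_1$, we have $\omega(T)=p/q$ if and only if each of the $q$ continued points $\Theta_k(T)$ is on the side of $y^*$ that its letter requires. These are finitely many weak analytic inequalities. On each side of $T_1$, and close enough to it, this condition therefore holds throughout or fails throughout. So $T_1$ is an isolated point of the boundary of $\{\omega=p/q\}$. There are only countably many points of this kind.

Third, let $\alpha_1=\omega(T_1)$ be irrational. By Lemma~\ref{lem:irr}, $\Theta^{\alpha_1}-y^*$ has a zero of some finite order $r\geq1$ at $T_1$. The last $n$ letters of $\pi(\alpha)$ change only when $\alpha$ crosses a fraction with denominator at most $n+1$. By Lemma~\ref{lem:cont}, $\Theta^\alpha\to\Theta^{\alpha_1}$ uniformly on $\Delta$ as $\alpha\to\alpha_1$. Cauchy's estimates and the continuity of $\omega$ now give an open interval $U\ni T_1$ and a constant $\mu>0$ such that
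\[
|\partial_T^r\Theta^\alpha|\geq\mu\quad\text{on $U$, for all irrational }\alpha\in\omega(U).
\]
Given $n$, group these $\alpha$ into $O(n^2)$ classes according to the last $n$ letters of $\pi(\alpha)$, and choose one $\alpha$ in each class. Every $T\in U$ with irrational $\omega(T)$ belongs to one of the sets
\[
\{T\in U:\ |\Theta^\alpha(T)-y^*|\leq C\kappa^n\}.
\]
If such a set contains $r+1$ points at mutual distances at least $\rho$, their divided difference gives $\mu/r!\leq(r+1)C\kappa^n/\rho^r$. So the set is covered by $r$ intervals of length $O(\kappa^{n/r})$. Since $n^2\kappa^{ns/r}\to0$ for every $s>0$, the points of the third kind in $U$ form a set of dimension zero. Countably many intervals $U$ cover all points of this kind.
\end{IEEEproof}

\subsection{Conclusion}
The local and the global results can hold together only because $\Ibar$ is very irregular.

\begin{corollary}\label{cor}
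Let the bulletins be periodic.

(a) If $R>2$, then every sufficiently large $\gamma_1$ satisfies $\Ibar(\gamma_1)>\Ibar(\gamma_2)$ for all sufficiently large $\gamma_2>\gamma_1$.

(b) If $\beta/\delta>1$ is not of the form $1+1/p$ with an integer $p$, then $\Ibar(\gamma_1)/\Ibar(\gamma_2)$ can be made arbitrarily large by a choice of $I^*$ and of $\gamma_0<\gamma_1<\gamma_2$.

(c) Whenever $\gamma_0<\gamma_1<\gamma_2$ and $\Ibar(\gamma_1)>\Ibar(\gamma_2)$, the function $\Ibar$ has infinitely many local maxima in $[\gamma_1,\gamma_2]$, and it is not H\"older continuous there with any positive exponent.
\end{corollary}
\begin{IEEEproof}
Part (a) follows from \eqref{eq:fast}. For (b), the right-hand side of \eqref{eq:low} tends to $1$ as $\gamma\to\infty$. It tends to infinity as $\gamma\to0$, unless $\beta/\delta=q/p$ with $q-p=1$. We choose the two rates accordingly, and then we take $I^*$ small.

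For (c), suppose that $\Ibar(s)>\Ibar(t)$ with $s<t$. After increasing $s$ slightly we have $s\notin K$, so the maximum over $[s,t]$ is interior. Thus $\Ibar$ is non-decreasing on any interval without an interior local maximum, and finitely many local maxima would give $\Ibar(\gamma_1)\leq\Ibar(\gamma_2)$. Next, for each value strictly between $\Ibar(\gamma_2)$ and $\Ibar(\gamma_1)$, the last point of $[\gamma_1,\gamma_2]$ at which it is taken lies in $K$. So the image of $K\cap[\gamma_1,\gamma_2]$ contains an interval. A H\"older image of a set of dimension zero cannot contain one.
\end{IEEEproof}

For example, let $\beta=3\delta$. The limit \eqref{eq:low} is then $(1+e^{\delta/\gamma})/2$, a strictly decreasing function of $\gamma$. It is the pointwise limit of continuous functions whose derivatives are positive almost everywhere.

The two effects have a simple reading. While the pattern is fixed, the second identity in \eqref{eq:balance} fixes the mean of $I+P$ over the open periods. Shorter periods leave less time for Protected users to accumulate, and Infected users take their place, as in \cite{source}. But shorter periods also limit the overshoot above the threshold. This can lower the long-run level only through a change of pattern, and the pattern changes only on $K$.

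\section{The Bulletins are Poisson}\label{sec:poisson}

Periodic bulletins differ from the updates of \cite{source} in being both simultaneous and regular. We now keep only the first difference. All users share one Poisson clock of rate $\gamma$.

\begin{theorem}\label{thm:poisson}
Fix $\beta,\delta,I^*$ with $R>1$. There is a constant $C$ such that, for all sufficiently large $\gamma$ and every initial state with $I(0)>0$, Poisson bulletins give
\[
\limsup_{t\to\infty}\left|\frac1t\int_0^t\E I(s)\,ds-I^*\left(1+(R-2)\frac\delta\gamma\right)\right|\leq\frac{C}{\gamma^2}.
\]
\end{theorem}
\begin{IEEEproof}
We use perturbed test functions \cite{kushner}. Let $\eta=\ln(I/I^*)$. Then $|\eta'|\leq1$ and $|I-I^*|\leq|\eta|$, and between bulletins $\eta$ vanishes only at isolated times. For a function $G$ that is continuous, and continuously differentiable on each closed half-line, put
\[
\Psi=(S-\sigma)G(\eta)+\int_0^\eta\left(I^*e^s+\frac1T\right)G(s)\,ds.
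\]
Bulletins occur at rate $1/T$ and replace $S$ by $(1-I)1\{\eta<0\}$. So the generator of the process gives
\begin{equation}\label{eq:gen}
\mathcal L\Psi=(S-\sigma)^2G_\eta-\frac{bG}{T},\qquad b=\sigma(1+TI)-(1-I)1\{\eta<0\}.
\end{equation}
Since $\nu>\sigma$, there is $b_0>0$ such that, for all small $T$, the function $b$ has the sign of $\eta$ and $|b|\geq b_0$. We write $\langle\cdot\rangle$ for $t^{-1}\int_0^t\E(\cdot)\,ds$, and we omit terms that vanish as $t\to\infty$.

Take $G=\eta$. Then $\Psi\geq\eta^2/(2T)-|\eta|$ and $\mathcal L\Psi\leq1-b_0|\eta|/T$. Dynkin's formula gives $\E\eta(t)^2=O(t)$ and $\langle|\eta|\rangle\leq T/b_0$. For bounded $G$ we have $\Psi=O(1+|\eta|)$, so $\E\Psi(t)=o(t)$, and \eqref{eq:gen} yields
\begin{equation}\label{eq:stat}
\langle bG\rangle=T\bigl\langle(S-\sigma)^2G_\eta\bigr\rangle.
\end{equation}
The choice $G=1$ gives $\langle1\{\eta<0\}\rangle=\sigma/\nu+O(T)$.

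Now take $G=(I-I^*)/b$. It is continuous, and both $G$ and $G_\eta$ are bounded uniformly in small $T$. Moreover,
\[
G_\eta=\frac{I^*}{\sigma}1\{\eta>0\}-\frac{I^*}{\nu-\sigma}1\{\eta<0\}+O(|\eta|+T).
\]
From $S=1-I-P$ we have the identity
\[
(S-\sigma)^2=\sigma(\nu-\sigma)+(\nu-2\sigma)(S-\sigma)+S(I^*-I)-SP.
\]
We multiply it by $G_\eta$ and average. The second term contributes nothing, because $(S-\sigma)G_\eta$ is the time derivative of the bounded function $G(\eta)$. The third contributes $O(T)$. So does the fourth: after a bulletin either $S$ stays at $0$ or $P$ starts from $0$, so $SP$ is at most $\sigma$ times the time since the last bulletin. Hence \eqref{eq:stat} becomes
\begin{align*}
\langle I\rangle-I^*&=T\sigma(\nu-\sigma)\left(\frac{I^*}{\sigma}\cdot\frac{\nu-\sigma}{\nu}-\frac{I^*}{\nu-\sigma}\cdot\frac\sigma\nu\right)+O(T^2)\\
&=TI^*(\nu-2\sigma)+O(T^2).
\end{align*}
Finally, $T(\nu-2\sigma)=(R-2)\delta/\gamma$.
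\end{IEEEproof}

For $R>2$ and large $\gamma$, a shared clock thus produces more infection than the private clocks in \eqref{eq:private}, and the excess vanishes as the rate grows. For $1<R<2$ and large $\gamma$, it produces less.

\section{Conclusions}

Whether faster learning harms strictly rational users depends on whether they learn together. Under periodic bulletins of rate above $\gamma_0$, the conclusion of \cite{source} survives as a local statement, at all rates outside a set of dimension zero. As a global statement it fails when $R>2$, under both periodic and Poisson bulletins. For periodic bulletins, the marginal effect of the rate is then misleading almost everywhere: it favors publishing less often, even at rates where publishing much more often would reduce the infection.

Our results concern the large population dynamics with one class of users. They do not cover periodic bulletins with $\gamma\leq\gamma_0$, where an outbreak can peak between two bulletins and the map $f$ need not be increasing.

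\end{document}
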